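# Consistent Markov Network Learning on Arbitrary Graphs with an Optimal Regret Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov network (MN) classifiers predict a set of labels by maximizing a sum of unary and pairwise scores. The MANA loss was proposed as a convex, tractable and Fisher-consistent surrogate for learning them on arbitrary graphs. We show that it is consistent only when all interacting labels are binary with symmetric costs. We then give a convex and tractable modification that attains the intended guarantee on every graph. For the Hamming loss with $k$ labels per object, the excess risk is at most $\max\{k,(1-1/k)(1/\varepsilon-1)\}$ times the excess surrogate risk, where $\varepsilon$ measures the departure from the MANA loss. This holds for all distributions, and for both exact and polynomial-time relaxed inference. For $k\ge3$, no surrogate equally close to the MANA loss has a smaller constant. We extend the results to missing labels and prove finite-sample rates.

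## 1 Introduction

A Markov network (MN) classifier assigns labels to the vertices of a graph $(\mathcal V,\mathcal E)$, called objects. Each object $v$ has a label set $\mathcal Y_v$ with $2\le|\mathcal Y_v|\le k$, and $\mathcal Y=\times_v\mathcal Y_v$. On an observation $x\in\mathcal X$, the classifier outputs

$$h(x)\in\operatorname*{Argmax}_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\sum_{v\in\mathcal V}f_v(x,y_v)+\sum_{vw\in\mathcal E}f_{vw}(y_v,y_w).\tag{1}$$

This maximization is NP-hard, and on graphs with cycles it is commonly replaced by a linear programming (LP) relaxation [22].

The scores are learned by minimizing a surrogate loss, which should be convex, tractable and statistically consistent. Franc, Prusa and Yermakov [10] introduced the MANA loss to meet all three requirements on arbitrary graphs. Their Theorem 3 identifies it with the adversarial loss [5, 6]. Their Theorem 5 states that it is Fisher consistent, even with missing labels, when the Bayes prediction is unique and the score class is rich enough. Neither result bounds the error of an approximate minimizer. Moreover, both turn out to need restrictions.

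This paper corrects and strengthens these results as follows.

1. We determine the scope of the MANA loss (Theorem 1). It equals the adversarial loss exactly on forests. On a graph without isolated objects, it is consistent exactly for binary labels with symmetric costs.
2. We propose the *stabilized MANA loss*, which has a parameter $\varepsilon$ and equals the MANA loss at $\varepsilon=0$. It is convex and tractable (Theorem 2). For $0<\varepsilon\le1$ it is consistent on every graph and for every additive loss, under the uniqueness assumption of [10] (Theorem 3).
3. Our main result concerns weighted Hamming losses. With no assumption on the graph or the distribution, Theorem 4 gives
$$\text{excess risk}\ \le\ \max\Big\{k,\Big(1-\frac1k\Big)\Big(\frac1\varepsilon-1\Big)\Big\}\cdot\text{excess surrogate risk}.$$
At $\varepsilon=1/k$ the constant is $k$, as for a single object. The bound also holds for LP-relaxed inference. For binary labels the constant is $2$, even at $\varepsilon=0$. Theorem 5 shows that these constants are exactly optimal.
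4. We extend the bounds to labels missing at random. For Hamming losses we give a one-pass algorithm whose excess risk on $m$ examples is $O(1/\sqrt m)$ in the well-specified case and $O(1/m)$ in the separable case (Theorem 6).

Section 2 reviews earlier work, Section 3 states the results, Section 4 works through examples, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 State-of-the-art

We fix the notation and review the known surrogates, first for complete annotations and then for partial ones.

### 2.1 Supervised learning

The target loss is additive, $\ell(y,\hat y)=\sum_v\ell_v(y_v,\hat y_v)$, where $y$ is the true labeling. We assume

$$\ell_v(a,a)=0,\qquad 0<K_v\le\ell_v(a,b)\le\Lambda K_v\quad(a\ne b).\tag{2}$$

Every additive loss with $\ell_v(a,a)<\ell_v(a,b)$ takes this form after subtracting $\ell_v(a,a)$ from row $a$, which changes no excess risk. The case $\Lambda=1$ is the *weighted Hamming loss*.

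Let $R_\ell$ be the expected target loss and $R^*$ its minimum over all classifiers. For a surrogate $\psi$, put $R_\psi(f)=\mathbb E\,\psi(f(x,\cdot),y)$. The surrogate is *Fisher consistent* if, for every distribution, every minimizer of $R_\psi$ over MN scores makes (1) a Bayes classifier. Score components are assumed measurable and integrable. We omit $x$ when it is fixed.

**Inference.** The *local polytope* $\mathbb L$ consists of the families $q=(q_v,q_{vw})$ of distributions in which $q_{vw}$ has marginals $q_v$ and $q_w$. We write $\langle f,q\rangle=\sum_v\langle f_v,q_v\rangle+\sum_{vw}\langle f_{vw},q_{vw}\rangle$. The letter $e$ denotes point masses, so a labeling $y$ gives $e_y\in\mathbb L$ with $\langle f,e_y\rangle=f(y)$. The convex hull of the points $e_y$ is the *marginal polytope* $\mathbb M$. On a forest, $\mathbb M=\mathbb L$ [21, Proposition 4.1].

An inference rule returns $\hat q\in\mathbb L$ and draws the label of $v$ from $\hat q_v$. We call it *$\eta$-accurate* if, for every $x$, one of the following holds:

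- $\hat q=e_{\hat y}$ and $f(\hat y)\ge\max_yf(y)-\eta$;
- $\langle f,\hat q\rangle\ge\max_{q\in\mathbb L}\langle f,q\rangle-\eta$.

The classifier (1) is $0$-accurate, and so is the polynomial-time LP relaxation. Taking a mode of $\hat q_v$ instead of sampling multiplies the excess risk by at most $k$.

**Margin rescaling.** The classical surrogate [20] has a tractable LP version [9]. It is inconsistent in general [13, 16]. For unrestricted scores this already happens with the Hamming loss on three binary labels [8].

**Adversarial and MANA losses.** Extend $\ell_v$ bilinearly to distributions. For a family $\mu=(\mu_v)$ of label distributions, let $\ell_\mu$ be the unary score $y\mapsto\sum_v\ell_v(y_v,\mu_v)$. The two losses are

$$\psi_{\rm adv}(f,y)=\min_\mu\max_{q\in\mathbb M}\langle f+\ell_\mu,q\rangle-f(y),\qquad \psi_{\rm mana}(f,y)=\min_\mu\max_{q\in\mathbb L}\langle f+\ell_\mu,q\rangle-f(y).\tag{3}$$

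In [10, Eq. (17)], the maximum over $\mathbb L$ is written as its LP dual.

Exact algorithms for $\psi_{\rm adv}$ are known for small treewidth [7]. Nowak-Vila et al. [15] give a linear regret bound for symmetric losses whose Bayes outputs always have probability bounded away from zero. The constant is $k$ for a single object with the 0/1 loss (see also [4]), and it carries over to separable embeddings. Interacting labels violate this hypothesis, because the Bayes labeling can have probability zero.

**Other consistent surrogates.** Quadratic and projection losses [1, 3] have square-root regret bounds with loss-dependent decoders. Cao et al. [2] obtain linear bounds by decoding from an inner minimizer, analogous to $\mu$ in (3), rather than by (1). Mohri and Zhong [14] give linear bounds with argmax decoding. Their loss is a sum over pairs of labelings and is estimated by sampling.

One can also obtain consistency by discarding the pairwise scores and learning each label separately. This forfeits what an MN gains from interactions when the unary features are limited. We therefore require a surrogate that fits the data nearly as well as the MANA loss does.

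### 2.2 Learning from partially annotated examples

Labels are *missing at random* if $y_v$ is revealed exactly when $z_v=1$, where the mask $z\in\{0,1\}^{\mathcal V}$ is independent of $y$ given $x$. We assume that $\pi_v(x)=\mathbb P(z_v=1\mid x)$ and $\pi_{vw}(x)=\mathbb P(z_v=z_w=1\mid x)$ are positive and known. The partial losses of [10, 11] replace $f(y)$ by

$$f^p(y,z)=\sum_v\frac{z_v}{\pi_v}f_v(y_v)+\sum_{vw}\frac{z_vz_w}{\pi_{vw}}f_{vw}(y_v,y_w),\qquad\mathbb E[f^p\mid x,y]=f(y).\tag{4}$$

The gradient of such a loss can remain noisy even when the score separates the data. Fast rates from self-bounding gradients are known for smooth losses [17, 19], and inverse-weighted gradients are used for bandit structured prediction in [18]. Section 3.3 adapts both ideas to our piecewise linear loss.

## 3 Contributions

### 3.1 Scope of the MANA loss

**Theorem 1.** *Let $\ell$ satisfy (2).*

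1. *The identity $\psi_{\rm mana}=\psi_{\rm adv}$ holds for all MN scores if and only if the graph is a forest. Otherwise the difference is unbounded.*
2. *Suppose that no object is isolated. Then $\psi_{\rm mana}$ is Fisher consistent if and only if every object has two labels and $\ell_v(1,2)=\ell_v(2,1)$. In all other cases, consistency fails for a distribution with a single input and a unique Bayes labeling.*

Part 1 restricts Theorem 3 of [10] to forests. For one edge and one input, one-hot features represent every function on $\mathcal Y$, so part 2 contradicts Theorem 5 of [10] as stated. The offending score also minimizes the adversarial risk. Thus the consistency theorem quoted in [10] from [6] needs an additional assumption, such as full support.

Full support does not, however, yield a distribution-free regret bound. A small perturbation of the counterexample has full support, arbitrarily small excess surrogate risk, and excess risk bounded away from zero.

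### 3.2 Tractable consistent loss for the MN classifier

In the counterexample, a large pairwise penalty on an impossible pair of labels costs nothing. We attach a cost to it that is proportional to the adversary's uncertainty

$$u(q_v)=1-\max_aq_v(a).$$

This function is concave and vanishes at point masses. Given seminorms $S_v$ on scores and $\varepsilon\ge0$, the *stabilized MANA loss* is

$$\psi_\varepsilon(f,y)=\min_\mu\max_{q\in\mathbb L}\Big[\langle f+\ell_\mu,q\rangle+\varepsilon\sum_vS_v(f+\ell_\mu)\,u(q_v)\Big]-f(y).\tag{5}$$

We denote its risk by $R_\varepsilon$, and use two choices of $S_v$. The *oscillation* is the largest change in the score caused by relabeling $v$:

$$\omega_v(g)=\max_{a,a'}\Big[g_v(a)-g_v(a')+\sum_{w\in\mathcal N(v)}\max_b\big(g_{vw}(a,b)-g_{vw}(a',b)\big)\Big],$$

where $\mathcal N(v)$ is the set of neighbors of $v$. The *coupling strength* is $s_v(g)=\sum_{w\in\mathcal N(v)}s_{vw}(g)$, where

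$$s_{vw}(g)=\max_{a,a',b,b'}\big[g_{vw}(a,b)-g_{vw}(a',b)-g_{vw}(a,b')+g_{vw}(a',b')\big].$$

**Theorem 2.** *Let $S_v=\omega_v$ and $\Lambda_0=\Lambda$, or let $S_v=s_v$ and $\Lambda_0=0$. Put $\sigma(f)=\max_vS_v(f)/K_v$.*

1. *The loss $\psi_\varepsilon$ is convex in $f$ and is the value of an LP of size polynomial in $|\mathcal V|$ and $k$.*
2. *We have $\psi_\varepsilon\ge\psi_{\rm mana}\ge0$. For every $\lambda>0$ with $\lambda(1-\varepsilon\sigma(f))\ge1+\varepsilon\Lambda_0$,*
$$\psi_\varepsilon(\lambda f,y)\le\lambda\,\psi_{\rm mana}(f,y).\tag{6}$$
3. *The minimum of $R_\varepsilon$ is $R^*$. It is attained at $f^*(x,y)=-\ell(y,h^*(x))$ for any Bayes classifier $h^*$.*

**Comparison with the MANA loss.** Rescaling a score does not change the classifier. By (6), a classifier with bounded $\sigma$ therefore keeps its MANA risk up to a factor $1+O(\varepsilon)$. If that risk is zero, it stays exactly zero for all sufficiently small $\varepsilon$.

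**General additive losses.** Let $p_v$ be the distribution of $y_v$ given $x$, and let

$$\Delta_v(\mu_v)=\ell_v(p_v,\mu_v)-\min_b\ell_v(p_v,b).$$

Call $v$ *$\beta$-regular at $x$* if, for all labels $c$ and distributions $\mu_v$,

$$\Delta_v(c)\le\beta\big[\Delta_v(\mu_v)+\ell_v(c,\mu_v)-\min_a\ell_v(a,\mu_v)\big].\tag{7}$$

This condition concerns one object at a time and does not involve the graph.

**Theorem 3.** *Let $\ell$ satisfy (2), and let $S_v=\omega_v$, $0<\varepsilon\le1$ and $\beta\ge\Lambda$. For every score $f$ and every $\eta$-accurate inference rule $\hat q$,*

$$R_\ell(\hat q)-R^*\le\frac{6\Lambda\beta}{\varepsilon}\big(R_\varepsilon(f)-R^*\big)+\beta\eta+\Lambda\sum_vK_v\,\mathbb P(v\text{ is not }\beta\text{-regular at }x).$$

*If the best label of $v$ beats every other label by at least $\gamma K_v>0$ in conditional risk, then (7) holds with $\beta=\Lambda(1+\Lambda)/\gamma$. Consequently, if the Bayes labeling is almost surely unique and $\eta=0$, then $R_\varepsilon(f_m)\to R^*$ implies $R_\ell(\hat q_m)\to R^*$.*

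This provides the guarantee sought in [10], in quantitative form, for all graphs and additive losses.

**Hamming loss as unconstrained convex optimization.** From now on, $\ell$ is a weighted Hamming loss and $S_v=s_v$, unless stated otherwise. The seminorm $s_v$ ignores unary terms, so the minimax theorem turns (5) into

$$\psi_\varepsilon(f,y)=\max_{q\in\mathbb L}\Big[\langle f,q\rangle+\sum_vW_v\,u(q_v)\Big]-f(y),\qquad W_v=K_v+\varepsilon s_v(f).\tag{8}$$

This is the MANA loss with the margin of each object enlarged in proportion to its coupling strength. Dualizing the marginalization constraints gives

$$\begin{aligned}\psi_\varepsilon(f,y)=\min_\alpha\Big\{&\sum_v\max_{\emptyset\ne A\subseteq\mathcal Y_v}\Big[\frac1{|A|}\sum_{a\in A}\Big(f_v(a)-\sum_{w\in\mathcal N(v)}\alpha_{vw}(a)\Big)+W_v\Big(1-\frac1{|A|}\Big)\Big]\\&+\sum_{vw}\max_{a,b}\big[f_{vw}(a,b)+\alpha_{vw}(a)+\alpha_{wv}(b)\big]\Big\}-f(y).\end{aligned}\tag{9}$$

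Indeed, $u$ is affine on each part of the simplex where the coordinates have a fixed order, and the vertices of these parts are uniform distributions on subsets. Formula (9) is that of [10, Theorem 4] with $W_v$ in place of $K_v$. Its objective is jointly convex in $(f,\alpha)$.

To state the main result, let $C(2,\varepsilon)=2$ for $\varepsilon\ge0$, and let

$$C(k,\varepsilon)=\max\Big\{k,\Big(1-\frac1k\Big)\Big(\frac1\varepsilon-1\Big)\Big\}\qquad(k\ge3,\ \varepsilon>0).$$

**Theorem 4.** *For every graph, weighted Hamming loss, distribution, score $f$ and $\eta$-accurate inference rule $\hat q$,*

$$R_\ell(\hat q)-R^*\le C(k,\varepsilon)\big(R_\varepsilon(f)-R^*\big)+\eta.$$

The theorem allows ties and labelings of probability zero. The constant does not depend on the number of objects, their degrees or the weights. It cannot be improved by any other surrogate, convex or not, that preserves the fit of the MANA loss equally well.

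**Theorem 5.** *Consider any graph with at least one edge, with $|\mathcal Y_v|=k$ and $K_v=1$ for all $v$. Let $\psi$ be a surrogate such that $R_\psi\ge R^*$ for all scores and distributions. Suppose that $\psi(\lambda f,y)\le\lambda\psi_{\rm mana}(f,y)$ whenever $\lambda>0$ and $\lambda(1-\varepsilon\sigma(f))\ge1$. If the classifier (1) always satisfies*

$$R_\ell(h)-R^*\le C'\big(R_\psi(f)-\inf R_\psi\big),$$

*then $C'\ge C(k,\varepsilon)$.*

By Theorem 2, this applies in particular to $\psi_\varepsilon$.

### 3.3 Consistent learning from partially annotated examples

The true labeling enters (5) only through $f(y)$. Replacing this term by (4) gives a convex, tractable partial loss with the same risk. Hence **Theorems 3 and 4 hold unchanged when labels are missing at random**. This needs neither linear scores nor a class that contains a risk minimizer.

For a finite-sample bound, take a weighted Hamming loss with $\sum_vK_v=1$ and linear scores

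$$f_v=\langle\theta,\phi_v(x,\cdot)\rangle,\qquad f_{vw}=\langle\theta,\phi_{vw}(\cdot,\cdot)\rangle.$$

Extend the features linearly to distributions. Let $D_v$ and $D_{vw}$ bound the Euclidean diameters of the ranges of $\phi_v(x,\cdot)$ and $\phi_{vw}$. Choose $D$ and $\pi>0$ such that, for all objects, edges and inputs,

$$D_v+\sum_{w\in\mathcal N(v)}D_{vw}\le DK_v,\qquad\pi_v,\pi_{vw}\ge\pi.$$

Start from $\theta_1=0$. On the $i$-th of $m$ i.i.d. examples, find a maximizer $q$ in (8) at $\theta_i$. This is an LP that uses no labels. Let

$$\xi_{vw}=\phi_{vw}(a,b)-\phi_{vw}(a',b)-\phi_{vw}(a,b')+\phi_{vw}(a',b')$$

for labels attaining $s_{vw}$ at $\theta_i$. Set $\theta_{i+1}=\theta_i-\gamma\hat g_i$, where

$$\begin{aligned}\hat g_i={}&\sum_v\frac{z_v}{\pi_v}\big(\phi_v(x,q_v)-\phi_v(x,y_v)\big)+\sum_{vw}\frac{z_vz_w}{\pi_{vw}}\big(\phi_{vw}(q_{vw})-\phi_{vw}(y_v,y_w)\big)\\&+\varepsilon\sum_{vw}\big(u(q_v)+u(q_w)\big)\xi_{vw}.\end{aligned}$$

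In contrast to (4), the weights multiply differences of features, so $\hat g_i=0$ whenever $q=e_y$. The output is $\bar\theta=\frac1m\sum_{i\le m}\theta_i$.

**Theorem 6.** *Let $0<\varepsilon\le1$, $0<\tau\le1/2$ and $\gamma=2\tau\pi/(9D^2)$. For every $\theta$,*

$$\mathbb E\,R_\varepsilon(\bar\theta)\le(1+4\tau)R_\varepsilon(\theta)+\frac{11D^2\|\theta\|^2}{\tau\pi m}.\tag{10}$$

*Exact or LP-relaxed inference $\hat q$ with $\bar\theta$ satisfies the following.*

1. *If $R_\varepsilon(\theta)=R^*$ and $\tau=(\pi m)^{-1/2}\le1/2$, then*
$$\mathbb E\,R_\ell(\hat q)-R^*\le C(k,\varepsilon)\,\frac{4+11D^2\|\theta\|^2}{\sqrt{\pi m}}.$$
2. *If the score $f_\theta$ has zero MANA risk, $\varepsilon\sigma(f_\theta)\le1/2$ and $\tau=1/2$, then*
$$\mathbb E\,R_\ell(\hat q)\le\frac{176D^2\|\theta\|^2}{\pi m}.$$

## 4 Examples

We compare the losses on three problems that can be analyzed by hand.

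**Two labels that must differ.** Take one edge, $k=3$ and $K_v=1$. Let $y$ be uniform on $(1,2),(1,3),(2,1),(3,1)$. The unique Bayes labeling is $(1,1)$, with risk $1$. The score

$$f(y)=[\![y_v=1]\!]+[\![y_w=1]\!]-2[\![y_v=y_w=1]\!]$$

has the minimal MANA risk $1$, yet all its maximizers have risk $5/4$. Its stabilized risk is at least $1+2\varepsilon$, so it is no longer a minimizer.

**Binary triangle.** Let $K_v=1$ and let $y$ be uniform on $100,010,001$. The Bayes labeling is $000$, with risk $1$. The score

$$f(y)=\sum_{vw}[\![y_v\ne y_w]\!]-\sum_vy_v$$

has adversarial risk $1$, while its maximizers have risk $4/3$. Its MANA risk is $2$. On this graph the exact adversarial loss is thus inconsistent, whereas its LP relaxation is consistent by Theorem 4.

**Propagation along a chain.** Take a chain of $n$ objects with $K_v=1/n$. Let $x$ be uniform on $\{1,\dots,k\}$, let every label equal $x$, and allow only the first unary score to depend on $x$. Without pairwise scores the risk is at least $(1-1/n)(1-1/k)$. The score

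$$f(x,y)=[\![y_1=x]\!]+\sum_{i<n}[\![y_i=y_{i+1}]\!]$$

has zero MANA loss and $\sigma(f)\le4n$. Hence $2f$ has zero stabilized loss for $\varepsilon\le1/(8n)$. When information must travel far through the graph, (6) calls for a small $\varepsilon$, and the regret constant grows accordingly.

## 5 Conclusions

The MANA loss is consistent for interacting labels only in the symmetric binary case. A score-dependent margin repairs it on all graphs while preserving convexity and tractability. For weighted Hamming losses, we determined the exact trade-off between closeness to the MANA loss, in the sense of (6), and the regret constant. The guarantees cover polynomial-time inference and missing labels.

For general additive losses, our constants are not claimed to be optimal, and ties are covered only under (7). The results on missing labels assume known observation probabilities. We have not evaluated the loss empirically.

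## Supplementary material

For a fixed input $x$, let $Y$ be the random true labeling and $p\in\mathbb M$ its family of marginals. Put

$$H(p)=\sum_v\min_b\ell_v(p_v,b),\qquad\delta=\mathbb E\,\psi_\varepsilon(f,Y)-H(p).$$

Averaging $\delta$ over $x$ gives $R_\varepsilon(f)-R^*$. Averaging $\sum_v\Delta_v(\hat q_v)$ gives $R_\ell(\hat q)-R^*$. Only the proof of Theorem 1 uses later results, namely Theorems 2 and 4, and these do not depend on it.

### A Proof of Theorem 1

*Part 1.* On a forest $\mathbb L=\mathbb M$, so the losses in (3) agree.

Otherwise, take a cycle of length $n$. On $n-1$ of its edges, let $f$ award one point when both labels or neither label equals $1$. On the last edge, let it award one point when exactly one label equals $1$. All other scores are zero. By parity, no labeling scores more than $n-1$.

Let every $q_v$ be uniform on $\{1,2\}$. Couple the labels to be equal on the first $n-1$ edges, different on the last edge, and independent elsewhere. Then $q\in\mathbb L$ and $\langle f,q\rangle=n$. Since $0\le\langle\ell_\mu,\cdot\rangle\le\Lambda\sum_vK_v$ on $\mathbb L$, for all $T>0$ we obtain

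$$\psi_{\rm mana}(Tf,y)-\psi_{\rm adv}(Tf,y)\ge T-\Lambda\sum_vK_v.$$

*Part 2.* Sufficiency follows from Theorems 2 and 4 with $k=2$ and $\varepsilon=0$.

For necessity, let $v$ violate the condition and let $w$ be a neighbor. Distributions with a unique Bayes label are dense, because a tie between $b$ and $b'$ defines a hyperplane that misses $e_b$.

There is a $p_v$ with a unique Bayes label $y_v^*$ and $p_v(y_v^*)<1/2$. If $|\mathcal Y_v|\ge3$, choose $p_v$ near the uniform distribution. If $v$ is binary with asymmetric costs, the uniform distribution has a unique Bayes label, and we slightly lower its probability.

Choose $p_w$ near the uniform distribution, with a unique Bayes label $y_w^*$ and $p_v(y_v^*)+p_w(y_w^*)\le1$. Couple the two labels so that the events $Y_v=y_v^*$ and $Y_w=y_w^*$ are disjoint. Make all other labels deterministic. The Bayes labeling $y^*$ is then unique. Put

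$$f(y)=-\ell(y,y^*)-T[\![y_v=y_v^*,\ y_w=y_w^*]\!],\qquad T>\Lambda K_v.$$

Choosing $\mu$ concentrated on $y^*$ in (3) bounds both surrogate risks by $-\mathbb Ef(Y)=H(p)$. Choosing $q=p$ shows that no score has smaller risk, so $f$ minimizes both. But changing the label of $v$ in $y^*$ increases $f$. Hence no maximizer of $f$ is Bayes optimal. ∎

### B Proof of Theorem 2

*Part 1.* For fixed $q$, the bracket in (5) is jointly convex in $(f,\mu)$, because $u\ge0$. Maximizing over $q$ and then minimizing over $\mu$ preserves convexity.

For $W\ge0$ we have

$$Wu(q_v)=\min\Big\{\sum_a\nu_v(a)(1-q_v(a)):\ \nu_v\ge0,\ \sum_a\nu_v(a)\ge W\Big\}.$$

Insert this into (5) with $W=\varepsilon S_v(f+\ell_\mu)$. The objective is affine in each of $q$ and $\nu$, and $\mathbb L$ is compact, so we may exchange $\max_q$ and $\min_\nu$. Then replace the maximum over $\mathbb L$ by its LP dual. Each constraint $\sum_a\nu_v(a)\ge\varepsilon S_v(f+\ell_\mu)$ has a linear description of polynomial size, by the formulas for $\omega_v$ and $s_v$.

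*Part 2.* The added term in (5) is nonnegative, and $q=e_y$ shows that $\psi_{\rm mana}\ge0$.

Let $\mu$ be optimal for $\psi_{\rm mana}(f,y)$. By (2),

$$K_vu(q_v)\le\ell_v(q_v,\mu_v),\qquad S_v(\lambda f+\ell_\mu)\le(\lambda\sigma(f)+\Lambda_0)K_v.$$

So the bracket in (5) for the score $\lambda f$ is at most

$$\lambda\langle f,q\rangle+\big(1+\varepsilon\lambda\sigma(f)+\varepsilon\Lambda_0\big)\langle\ell_\mu,q\rangle\le\lambda\langle f+\ell_\mu,q\rangle.$$

Maximizing over $q$ and subtracting $\lambda f(y)$ gives (6).

*Part 3.* Taking $q=p$ gives $\delta\ge0$. For $f^*$, take $\mu$ concentrated on $h^*(x)$. Then $f^*+\ell_\mu=0$, so $\psi_\varepsilon(f^*,y)\le\ell(y,h^*(x))$. ∎

### C Proof of Theorem 3

Fix $x$. Let $\mu$ attain the minimum in (5); it does not depend on $y$. Put $g=f+\ell_\mu$ and $t=\varepsilon/(6\Lambda)$.

Call $v$ *quiet* if $u(p_v)\le1/(3\Lambda)$. For quiet $v$, let $\bar y_v$ be the mode of $p_v$. For the other objects, let $\bar y_v$ minimize $\ell_v(\cdot,\mu_v)$. In both cases $1-p_v(\bar y_v)\le3\Lambda u(p_v)$. Changing $Y$ into $\bar y$ one label at a time therefore gives

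$$\langle g,p\rangle\le g(\bar y)+3\Lambda\sum_v\omega_v(g)u(p_v).$$

Use $q=(1-t)p+t\hat q$ in (5). Concavity gives $u(q_v)\ge(1-t)u(p_v)$, and $3\Lambda t\le\varepsilon(1-t)$. Hence

$$\begin{aligned}\delta&\ge\sum_v\Delta_v(\mu_v)+t\langle g,\hat q-p\rangle+\varepsilon(1-t)\sum_v\omega_v(g)u(p_v)\\&\ge\sum_v\Delta_v(\mu_v)+t\big(\langle g,\hat q\rangle-g(\bar y)\big)\\&\ge\sum_v\sum_c\hat q_v(c)T_v(c)-t\eta,\end{aligned}$$

where

$$T_v(c)=\Delta_v(\mu_v)+t\big(\ell_v(c,\mu_v)-\ell_v(\bar y_v,\mu_v)\big).$$

The last step uses $\langle f,\hat q\rangle\ge f(\bar y)-\eta$.

If $v$ is not quiet, then $T_v(c)\ge0$. If it is also $\beta$-regular, then $T_v(c)\ge t\Delta_v(c)/\beta$, by (7) and $t\le1$.

If $v$ is quiet, then $\ell_v(p_v,\bar y_v)\le K_v/3$, while $\ell_v(p_v,b)\ge2K_v/3$ for $b\ne\bar y_v$. Thus $\bar y_v$ is the Bayes label, and $T_v(\bar y_v)\ge0=\Delta_v(\bar y_v)$. For $c\ne\bar y_v$, regard $T_v(c)$ as an affine function of $\mu_v$. It is at least $tK_v$ at the vertex $e_{\bar y_v}$. At every other vertex it is at least $K_v/3-t\Lambda K_v\ge tK_v$. So $T_v(c)\ge tK_v\ge t\Delta_v(c)/\beta$, because $\beta\ge\Lambda$.

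The regular objects therefore contribute at most $\beta(\delta/t+\eta)$ to $\sum_v\Delta_v(\hat q_v)$. Each remaining object contributes at most $\Lambda K_v$. Averaging over $x$ proves the bound.

Now suppose that the Bayes label $b$ has gap at least $\gamma K_v$, so that $\gamma\le\Lambda$. Let $r=1-\mu_v(b)$. For $c\ne b$, the bracket in (7) is at least

$$\gamma K_vr+K_v\max\{0,1-(1+\Lambda)r\}\ge\frac{\gamma K_v}{1+\Lambda}.$$

Since $\Delta_v(c)\le\Lambda K_v$ and $\Delta_v(b)=0$, the object is $\Lambda(1+\Lambda)/\gamma$-regular.

Under almost sure uniqueness, the probabilities in the bound thus tend to zero as $\beta\to\infty$. Letting first $m\to\infty$ and then $\beta\to\infty$ proves consistency. ∎

### D Proof of Theorem 4

We move probability mass toward the predicted labels in a way that does not lower the score. This can create negative pairwise entries. We bound their total mass and show that the added margin pays for removing them.

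Fix $x$ and write

$$C=C(k,\varepsilon),\qquad\kappa=1-\frac1k,\qquad P_v=\max_ap_v(a),\qquad u_v=1-P_v\le\kappa.$$

For a label $c$ of $v$, put $\rho_v(c)=1-p_v(c)/P_v$. Then $\Delta_v(c)=K_v\rho_v(c)P_v$.

Let $U$ be uniform on $[0,1)$ and independent of $Y$. As in threshold rounding (cf. [12]), all objects share the same $U$. Set $Z_v^c=Y_v$ if $U<\rho_v(c)$, and $Z_v^c=c$ otherwise. Let $r_v^c$ be the law of $Z_v^c$, and let $r_{vw}^{cd}$ be the law of $(Z_v^c,Z_w^d)$. Define

$$q_v^c=p_v+\frac{e_c-r_v^c}{C}=p_v+\frac{\rho_v(c)}C(e_c-p_v),\qquad\tilde q_{vw}^{cd}=p_{vw}+\frac{e_{(c,d)}-r_{vw}^{cd}}C.$$

Each $q_v^c$ is a distribution. The signed matrix $\tilde q_{vw}^{cd}$ has marginals $q_v^c$ and $q_w^d$.

**Lemma 1.** $u(q_v^c)=u_v+\rho_v(c)P_v/C$.

*Proof.* Write $\rho=\rho_v(c)$. The case $\rho=0$ is immediate. Otherwise $c$ is not a mode of $p_v$, so the largest entry of $q_v^c$ outside $c$ is $P_v(1-\rho/C)$. Since $1-p_v(c)\le(k-1)P_v$ and $C\ge k$,

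$$q_v^c(c)\le P_v(1-\rho)+\rho(k-1)P_v/C\le P_v(1-\rho/C).\qquad∎$$

**Lemma 2.** *The negative entries of $\tilde q_{vw}^{cd}$ lie in one row or one column. The sum $N$ of their absolute values satisfies*

$$N\le\varepsilon\big(u(q_v^c)+u(q_w^d)\big).$$

*Proof.* Write $\rho_v=\rho_v(c)$ and $\rho_w=\rho_w(d)$. By symmetry, assume $\rho_v\ge\rho_w$. Splitting according to the value of $U$ gives

$$\tilde q_{vw}^{cd}=\Big(1-\frac{\rho_w}C\Big)p_{vw}-\frac{\rho_v-\rho_w}C\,p_v\otimes e_d+\frac{\rho_v}Ce_{(c,d)}.$$

Only entries $(a,d)$ with $a\ne c$ can be negative. Let $A$ be the set of their rows. We may assume $A\ne\emptyset$, which forces $\rho_v>0$. Put

$$X=p_v(A),\qquad B=p_w(d),\qquad J=p_{vw}(A\times\{d\}),\qquad n=CN.$$

Then $J\ge X+B-1$ and

$$n=(\rho_v-\rho_w)X-(C-\rho_w)J=(\rho_v-\rho_w)(X-J)-(C-\rho_v)J.\tag{11}$$

*Case $k=2$.* Here $C=2$, $X=P_v$ and $\rho_v=2-1/P_v$.

- If $\rho_w>0$, then $B=1-P_w$ and $\rho_w=2-1/P_w$. So $n=(P_v-P_w-J)/P_w\le0$.
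- If $\rho_w=0$, then $B\ge1/2$. So $n=2P_v-1-2J\le0$.

Thus there are no negative entries when $k=2$.

*Case $k\ge3$.* Put $G=(1-\rho_w)(1-B)=B(1-B)/P_w$. Using $\rho_v-\rho_w\le\rho_v(1-\rho_w)$ and $0\le X-J\le1-B$ in (11), we get

$$n\le\rho_vG-(k-1)J.\tag{12}$$

Either $B=P_w$ or $B\le\min\{P_w,1-P_w\}$, and in both cases $G\le u_w$. Also $G\le(k-1)B$, because $1-B\le(k-1)P_w$. We claim that

$$n\le u_w,\qquad n\le\kappa\rho_v,\qquad n\le(k-1)u_v.\tag{13}$$

The first two bounds follow from (12) and $G\le u_w\le\kappa$. For the third, suppose first that $A$ contains no mode of $p_v$. Then $n\le X\le u_v$ by (11). Otherwise $X\ge P_v$, so $J\ge B-u_v$, and (12) gives $n\le(k-1)(B-J)\le(k-1)u_v$.

Next we show that

$$n+\frac\kappa Cn\le\kappa(u_v+u_w)+\frac\kappa C\rho_vP_v.\tag{14}$$

If $u_v\le1/k$, then $P_v\ge\kappa$, and (13) gives

$$n=\frac nk+\kappa n\le\kappa(u_v+u_w),\qquad n\le\rho_vP_v.$$

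If $u_v=1/k+\zeta$ with $\zeta>0$, then $P_v=\kappa-\zeta$. Using $u_w\le\kappa$, we obtain from (13)

$$n\le u_w\le\kappa\Big(u_w+\frac1k\Big)=\kappa(u_v+u_w)-\kappa\zeta,\qquad n\le\rho_vP_v+\zeta.$$

In either case, adding the first bound to $\kappa/C$ times the second proves (14).

By (14) and Lemma 1,

$$N\le\frac{\kappa}{C+\kappa}\big(u(q_v^c)+u(q_w^d)\big).$$

Finally, $\kappa/(C+\kappa)\le\varepsilon$ because $C\ge\kappa(1/\varepsilon-1)$. ∎

**Lemma 3.** *There is a distribution $q_{vw}^{cd}$ with marginals $q_v^c$ and $q_w^d$ such that*

$$\langle f_{vw},q_{vw}^{cd}\rangle\ge\langle f_{vw},\tilde q_{vw}^{cd}\rangle-s_{vw}(f)N.$$

*Proof.* Write $Q=\tilde q_{vw}^{cd}$. If $N=0$, take $Q$ itself. Otherwise, by symmetry, let its negative entries be $(a,d)$ for $a\in A$.

Choose $a\in A$ with probability $|Q(a,d)|/N$. Given $a$, choose $b\ne d$ with probability proportional to $Q(a,b)$. Independently, choose $a'\notin A$ with probability proportional to $Q(a',d)$. Row and column sums are nonnegative, so the last two normalizing constants are at least $|Q(a,d)|$ and $N$, respectively. Set

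$$q_{vw}^{cd}=Q+N\,\mathbb E\big[e_{(a,d)}+e_{(a',b)}-e_{(a,b)}-e_{(a',d)}\big].$$

The marginals are unchanged, and the negative entries become zero. By the bounds on the normalizing constants, no other entry loses more than its value. The inner product of $f_{vw}$ with each bracket is at least $-s_{vw}(f)$. ∎

*Proof of the theorem.* Average the constructions with respect to $\hat q$:

$$q_v=\sum_c\hat q_v(c)q_v^c,\qquad q_{vw}=\sum_{c,d}\hat q_{vw}(c,d)q_{vw}^{cd}.$$

Define $r$ from $r_v^c$ and $r_{vw}^{cd}$ in the same way. Since $\hat q\in\mathbb L$, both $q$ and $r$ lie in $\mathbb L$. If $\hat q=e_{\hat y}$, then $r$ consists of the marginals of the random labeling $(Z_v^{\hat y_v})_v$, so $r\in\mathbb M$. Thus $\langle f,\hat q-r\rangle\ge-\eta$ for both kinds of inference.

Put $\bar u_v=\sum_c\hat q_v(c)u(q_v^c)$. Concavity gives $u(q_v)\ge\bar u_v$, and Lemma 1 gives

$$\sum_vK_v\bar u_v=H(p)+\frac1C\sum_v\Delta_v(\hat q_v).$$

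By Lemmas 2 and 3,

$$\begin{aligned}\langle f,q\rangle&\ge\langle f,p\rangle+\frac1C\langle f,\hat q-r\rangle-\varepsilon\sum_{vw}s_{vw}(f)(\bar u_v+\bar u_w)\\&\ge\langle f,p\rangle-\frac\eta C-\varepsilon\sum_vs_v(f)\bar u_v.\end{aligned}$$

Insert $q$ into (8). The terms containing $\varepsilon$ cancel, and we obtain

$$\delta\ge\langle f,q-p\rangle+\sum_v\big(K_v+\varepsilon s_v(f)\big)\bar u_v-H(p)\ge\frac1C\Big(\sum_v\Delta_v(\hat q_v)-\eta\Big).$$

Averaging over $x$ completes the proof. ∎

### E Proof of Theorem 5

We use distributions with a single input. Write $\kappa=1-1/k$. Note that $\inf R_\psi\ge R^*$ and that the MANA loss is continuous in the score.

*The bound $C'\ge k$.* Let each label be uniform on $\{2,\dots,k\}$, and let $f=\gamma\sum_v[\![y_v=1]\!]$ with $\gamma>0$. The unique maximizer has excess risk $|\mathcal V|/(k-1)$.

Since $\sigma(f)=0$, the risk $R_\psi(f)$ is at most the MANA risk. The latter tends to $\kappa|\mathcal V|$ as $\gamma\to0$. As $R^*=|\mathcal V|(k-2)/(k-1)$, the excess surrogate risk is at most $|\mathcal V|/(k(k-1))+o(1)$. Hence $C'\ge k$.

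*The bound $C'\ge\kappa(1/\varepsilon-1)$ for $k\ge3$.* We may assume $\varepsilon<1$. Choose an edge $vw$, and let $(Y_v,Y_w)$ be uniform on the $k$ pairs

$$(2,1),\ (1,2),\ (1,3),\ \dots,\ (1,k).$$

Let all other labels equal $1$. Then $p_v=(\kappa,1/k,0,\dots,0)$, $p_w$ is uniform, and $R^*=1$. Define

$$f_\gamma(y)=\sum_{j\in\mathcal V}[\![y_j=1]\!]-[\![y_v=y_w=1]\!]+\gamma\big([\![y_v=3]\!]+[\![y_w=1]\!]\big).$$

For $\gamma>0$, the unique maximizer has $y_v=3$ and all other labels equal to $1$. Its excess risk is $\kappa$.

In (3), take $\mu$ concentrated on the all-ones labeling. Then $\langle f_0+\ell_\mu,q\rangle\le|\mathcal V|$ on $\mathbb L$, while $\mathbb Ef_0(Y)=|\mathcal V|-1$. So the MANA risk of $f_\gamma$ is at most $1+o(1)$ as $\gamma\to0$.

Since $\sigma(f_\gamma)=1$, the hypothesis applies with $\lambda=1/(1-\varepsilon)$ and yields

$$R_\psi(\lambda f_\gamma)-\inf R_\psi\le\frac{\varepsilon}{1-\varepsilon}+o(1).$$

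Scaling preserves the maximizer, so $\kappa\le C'\varepsilon/(1-\varepsilon)$. ∎

### F Proof of Theorem 6

Fix $f$, $y$ and $q\in\mathbb L$, and put $d_v=1-q_v(y_v)\ge u(q_v)$. At the point $(q+e_y)/2$, the label $y_v$ is a mode and the uncertainty of $v$ equals $d_v/2$. Using this point in (8) gives

$$2\psi_\varepsilon(f,y)\ge\langle f,q\rangle-f(y)+\sum_vW_vd_v.\tag{15}$$

Taking $q=\hat q$ for a $0$-accurate rule shows that

$$R_\ell(\hat q)\le2R_\varepsilon(f).\tag{16}$$

Now let $q$ be the maximizer used at step $i$. Write $\psi_i(\theta)$ for the fully annotated loss on that example, and put

$$H_i=\sum_vK_vu(q_v),\qquad d=\sum_vK_vd_v\le1.$$

Substituting $\langle f,q\rangle-f(y)=\psi_i(\theta_i)-\sum_vW_vu(q_v)$ into (15) gives

$$\psi_i(\theta_i)\ge\sum_vW_v\big(d_v-u(q_v)\big)\ge d-H_i.$$

*Second moment.* The unary and pairwise feature differences in $\hat g_i$ have norms at most $D_vd_v$ and $D_{vw}(d_v+d_w)$, and $\|\xi_{vw}\|\le2D_{vw}$. Each inverse-probability weight has second moment at most $1/\pi$. Minkowski's inequality over the mask therefore gives

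$$\mathbb E_z\|\hat g_i\|^2\le(\pi^{-1/2}+2\varepsilon)^2D^2d^2\le\frac{9D^2}\pi\big(\psi_i(\theta_i)+H_i\big).\tag{17}$$

*First moment.* Let $g_i=\mathbb E_z\hat g_i$. We have $\langle\xi_{vw},\theta\rangle\le s_{vw}(f_\theta)$, with equality at $\theta_i$. By (8), it follows that $\langle g_i,\theta\rangle\le\psi_i(\theta)-H_i$, again with equality at $\theta_i$. For $\theta'=(1+\tau)\theta$, this yields

$$\langle g_i,\theta_i-\theta'\rangle\ge\psi_i(\theta_i)-(1+\tau)\psi_i(\theta)+\tau H_i.\tag{18}$$

*Summation.* Expanding $\|\theta_{i+1}-\theta'\|^2$ and summing over $i$ gives

$$\sum_i\langle\hat g_i,\theta_i-\theta'\rangle\le\frac{\|\theta'\|^2}{2\gamma}+\frac\gamma2\sum_i\|\hat g_i\|^2.$$

Take expectations and apply (17) and (18). Since $9\gamma D^2/(2\pi)=\tau$, the terms $H_i$ cancel. The iterate $\theta_i$ is independent of the $i$-th example, so

$$(1-\tau)\sum_i\mathbb E\,R_\varepsilon(\theta_i)\le(1+\tau)mR_\varepsilon(\theta)+\frac{9(1+\tau)^2D^2\|\theta\|^2}{4\tau\pi}.$$

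For $\tau\le1/2$ we have

$$\frac{1+\tau}{1-\tau}\le1+4\tau,\qquad\frac{9(1+\tau)^2}{4(1-\tau)}\le11.$$

Convexity of $R_\varepsilon$ now gives (10).

Part 1 follows from (10), Theorem 4 and $R^*\le1$. For part 2, inequality (6) gives $R_\varepsilon(2\theta)=0$. Apply (10) to $2\theta$ with $\tau=1/2$, and then use (16). ∎
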